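# GEOMETRY OF SAMPLE SETS IN DERIVATIVE FREE OPTIMIZATION: A SHORT PROOF OF THE EQUIVALENCE BETWEEN Λ–POISEDNESS AND CONDITIONING

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Conn, Scheinberg, and Vicente proved that, for polynomial regression and minimum norm interpolation, Λ–poisedness of a sample set in the unit ball is equivalent to a bound on the pseudoinverse of the sampling matrix in the natural basis. The constants depend only on the dimension $n$ and the degree.

We give a short proof of this theorem, for every degree and every number of sample points, by evaluating the Lagrange polynomials on one fixed set of points. The proof needs neither an equivalence of norms nor an analysis of extremal singular vectors.

Choosing the evaluation points more carefully shows that the pseudoinverse for a Λ–poised set has norm at most $\Lambda$ in degree one and at most $\sqrt{16n+1}\,\Lambda$ in degree two. Both constants are best possible over regression sets of unrestricted size.

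KEYWORDS: Poisedness, Lagrange polynomials, least squares regression, minimum norm interpolation, derivative free optimization.

AMS SUBJECT CLASSIFICATION: 65D05, 65F35, 90C56.

## 1. Introduction

Many derivative free optimization methods replace the objective function by a polynomial fitted to its values on a sample set $Y$. The accuracy of the model depends on the position of the points, and two measures of this geometry are in common use. The first, Λ–poisedness, bounds the Lagrange polynomials of $Y$ and enters directly into error estimates. The second is the conditioning of the linear system that defines the model, which an algorithm can monitor through a factorization.

Conn, Scheinberg, and Vicente showed that the two measures are equivalent, first for interpolation [5] and then for regression and underdetermined interpolation [4, Theorems 2.1 and 5.2]. This equivalence is the central result of [4], and it is the one that we prove here.

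The substantial implication is that Λ–poisedness bounds the pseudoinverse. The proof in [4] first excludes rank deficiency. It then takes a singular vector at which the norm of the pseudoinverse is attained and reads it as a polynomial. The equivalence of norms in finite dimensions supplies a point where this polynomial is not small. Finally, an orthogonal decomposition along the singular vector converts that value into a lower bound for the Lagrange polynomials. The book [6] isolates the last two steps as Lemmas 3.10 and 3.13, and Schwertner and Sobral [9, Theorem 3.11] follow the same route for minimum Frobenius norm models. The recent extension to quadratic Birkhoff interpolation by Larson, Menickelly, and Toler [7] also uses an equivalence of norms.

Our proof replaces everything after the rank check by one matrix product. The pseudoinverse $A$ maps the vector of monomials at $x$ to the vector of Lagrange polynomials at $x$. Form a nonsingular matrix $N$ from the vectors of monomials at some fixed points of the ball. Then Λ–poisedness bounds every column of $AN$, and $A=(AN)N^{-1}$.

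Determining a polynomial from its values on a fixed unisolvent set is a standard device; see, for instance, the treatment of norming sets by Brudnyi and Yomdin [2, Section 2.1]. We have not found it applied to this theorem.

Section 2 contains the definitions, the proof, and the best constants for linear and quadratic models. The proof of the equivalence is complete by the end of Subsection 2.2. In Section 3 we recover the regression error bounds of [4] by a classical argument.

**1.1. Notation and basic facts.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The closed ball of radius $\Delta$ about the origin of $\mathbb{R}^n$ is $B(\Delta)$.

Fix $n,d\ge 1$, and let $q_1=q+1$ be the dimension of the space of polynomials of degree at most $d$ in $\mathbb{R}^n$. The *natural basis* is written as a column vector
$$
\bar\phi(x)=[\,1,\ x_1,\ldots,x_n,\ x_1^2/2,\ x_1x_2,\ldots,x_n^2/2,\ \ldots\,]^\top\in\mathbb{R}^{q_1}.
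$$
Each entry is a monomial times a fixed factor in $(0,1]$. The factors used in degrees above two will not matter. In particular,
$$
\|\bar\phi(x)\|\le\sqrt{q_1},\qquad x\in B(1). \tag{1}
$$

For a sample set $Y=\{y^0,\ldots,y^p\}$ of $p_1=p+1$ points, let $\bar M$ be the $p_1\times q_1$ matrix with rows $\bar\phi(y^i)^\top$. Let $\bar M=U\Sigma V^\top$ be its reduced singular value decomposition, with $\Sigma$ square of order $\min\{p_1,q_1\}$. The matrix $\Sigma$ is nonsingular exactly when $\bar M$ has full rank. In that case the pseudoinverse of $\bar M^\top$ is
$$
A=U\Sigma^{-1}V^\top,\qquad\text{and}\qquad \|A\|=\|\Sigma^{-1}\|.
$$
The vector $Ab$ is the minimum norm solution of $\bar M^\top\lambda=b$ if $p\ge q$, and the unique least squares solution if $p<q$.

## 2. Poisedness for regression and underdetermined interpolation

**2.1. Lagrange polynomials and Λ–poisedness.** Both notions come from the system
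$$
\bar M^\top\lambda=\sum_{i=0}^p\lambda_i\,\bar\phi(y^i)=\bar\phi(x). \tag{2}
$$
When $\bar M$ has full rank, the entries of $A\bar\phi(x)$ are the Lagrange polynomials of $Y$. The following definition combines Definitions 2.3, 2.4, and 5.3 of [4].

**Definition 2.1.** *Let $\Lambda>0$. The set $Y$ is Λ–poised in $B(\Delta)$ if, for every $x\in B(\Delta)$,*

- *when $p\ge q$ (interpolation and regression), system (2) has a solution of norm at most $\Lambda$;*
- *when $p<q$ (minimum norm interpolation), system (2) has a unique least squares solution, and its norm is at most $\Lambda$.*

**2.2. Λ–poisedness and the conditioning of $\bar M$.** If $Y\subset B(1)$, the first column of $\bar M$ and (1) give $\sqrt{p_1}\le\|\bar M\|\le\sqrt{p_1q_1}$. Estimating the condition number $\|\bar M\|\,\|\Sigma^{-1}\|$ therefore amounts to estimating $\|\Sigma^{-1}\|$. The next statement contains Theorems 2.1 and 5.2 of [4], as well as the case $p=q$.

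**Theorem 2.1.** *There is a constant $\theta>0$, depending only on $n$ and $d$, such that the following hold for every sample set $Y$, of any size, and every $\Lambda>0$.*

*(i) If $\Sigma$ is nonsingular and $\|\Sigma^{-1}\|\le\Lambda$, then $Y$ is $\sqrt{q_1}\Lambda$–poised in $B(1)$.*

*(ii) If $Y$ is Λ–poised in $B(1)$, then $\Sigma$ is nonsingular and $\|\Sigma^{-1}\|\le\theta\Lambda$.*

**Proof:** For (i), the solution required by Definition 2.1 is $A\bar\phi(x)$, whose norm is at most $\sqrt{q_1}\Lambda$ by (1).

For (ii), the vectors $\bar\phi(x)$, $x\in B(1)$, span $\mathbb{R}^{q_1}$. Indeed, a vector orthogonal to all of them lists the coefficients of a polynomial vanishing on a ball, and so is zero. We can thus fix points $z^0,\ldots,z^q\in B(1)$, independently of $Y$, for which
$$
N=[\,\bar\phi(z^0)\ \cdots\ \bar\phi(z^q)\,]
$$
is nonsingular.

Let $Y$ be Λ–poised. Then $\bar M$ has full rank: if $p\ge q$, the range of $\bar M^\top$ contains the columns of $N$, and if $p<q$, uniqueness of the least squares solution makes $\bar M^\top$ injective. By Definition 2.1, each of the $q_1$ columns $A\bar\phi(z^j)$ of $AN$ has norm at most $\Lambda$. Hence
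$$
\|\Sigma^{-1}\|=\|(AN)N^{-1}\|\le\|AN\|_F\,\|N^{-1}\|\le\sqrt{q_1}\,\|N^{-1}\|\,\Lambda ,
$$
and we take $\theta=\sqrt{q_1}\,\|N^{-1}\|$. ■

The constant is computable in every degree, since any set of points in $B(1)$ that is unisolvent for interpolation provides a matrix $N$.

**Remark 2.1.** It matters that the estimate is made by columns. The rows of $A$ are the coefficient vectors of the individual Lagrange polynomials. Bounding each row by a multiple of $\Lambda$ and summing would introduce a factor $\sqrt{p_1}$, which is unbounded in regression. The matrix $AN$ has $q_1$ columns however large $Y$ is.

**2.3. The constant θ for linear and quadratic models.** The proof above expands every vector in the same basis $\bar\phi(z^0),\ldots,\bar\phi(z^q)$. Smaller constants result if the points may depend on the vector. If $Y$ is Λ–poised in $B(1)$, the triangle inequality gives
$$
v=\sum_j c_j\,\bar\phi(x^j),\quad x^j\in B(1)\qquad\Longrightarrow\qquad\|Av\|\le\Lambda\sum_j|c_j|. \tag{3}
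$$
In degrees one and two, central differences supply suitable expansions.

**Theorem 2.2.** *Theorem 2.1 holds with $\theta=1$ when $d=1$, and with $\theta=\sqrt{16n+1}$ when $d=2$.*

**Proof:** By (3), it suffices to expand each $v\in\mathbb{R}^{q_1}$ with $\sum_j|c_j|\le\theta\|v\|$. We use the identity $|s+t|/2+|s-t|/2=\max\{|s|,|t|\}$.

For $d=1$, write $v=(a,\beta w)$ with $a,\beta\in\mathbb{R}$ and $\|w\|=1$. Then
$$
v=\frac{a+\beta}{2}\,\bar\phi(w)+\frac{a-\beta}{2}\,\bar\phi(-w),
$$
and $\sum_j|c_j|=\max\{|a|,|\beta|\}\le\|v\|$.

For $d=2$, identify $v$ with a triple $(a,b,S)$. Here $a$ is the first entry of $v$, and $b\in\mathbb{R}^n$ holds the next $n$ entries. The symmetric matrix $S$ is such that the entries of $v$ in the positions of $x_i^2/2$ and $x_ix_j$ ($i<j$) are $S_{ii}/2$ and $S_{ij}$. This identification is linear, takes $\bar\phi(x)$ to $(1,x,xx^\top)$, and satisfies
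$$
\|b\|^2+\|S\|_F^2\le 4(\|v\|^2-a^2).
$$
Choose orthonormal eigenvectors $w^1,\ldots,w^n$ of $S$, and write $S=\sum_k s_kw^k(w^k)^\top$ and $b=\sum_k\beta_kw^k$. Comparing the three components shows that
$$
v=\Big(a-\sum_{k=1}^n s_k\Big)\bar\phi(0)+\sum_{k=1}^n\Big[\frac{s_k+\beta_k}{2}\,\bar\phi(w^k)+\frac{s_k-\beta_k}{2}\,\bar\phi(-w^k)\Big].
$$
With two applications of the Cauchy–Schwarz inequality, we obtain
$$
\begin{aligned}
\sum_j|c_j|&\le|a|+2\sum_{k=1}^n(s_k^2+\beta_k^2)^{1/2}
\le|a|+2\sqrt n\,\big(\|S\|_F^2+\|b\|^2\big)^{1/2}\\
&\le|a|+4\sqrt n\,\big(\|v\|^2-a^2\big)^{1/2}
\le\sqrt{16n+1}\,\|v\|.
\end{aligned}
$$
■

The value $\theta=1$ for linear models is already in [4]. To see that neither constant can be lowered, we place most of the sample points near the zeros of a single polynomial.

**Theorem 2.3.** *Let $d\in\{1,2\}$, and let $\theta>0$ be smaller than the constant in Theorem 2.2. Then there are $\Lambda>0$ and a set $Y\subset B(1)$, with $p>q$ and $0,\pm e_1\in Y$, such that $Y$ is Λ–poised in $B(1)$ and $\|\Sigma^{-1}\|>\theta\Lambda$.*

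Here $e_i$ is the $i$-th coordinate vector. The points $\pm e_1$ make $B(1)$ the smallest ball containing $Y$, which is the normalization used in [4].

**Proof:** Let $P(x)=x_1$ if $d=1$, and $P(x)=2\|x\|^2-1$ if $d=2$. Write $P(x)=v^\top\bar\phi(x)$. Then $|P|\le1$ on $B(1)$, and $\|v\|$ is the constant in Theorem 2.2.

A polynomial of degree at most $d$ that vanishes at all zeros of $P$ in $B(1)$ is a multiple of $P$. For $d=1$, this follows by evaluating it at $0,e_2,\ldots,e_n$. For $d=2$, comparing its values at $x$ and $-x$ on the sphere $\|x\|^2=1/2$ shows that its linear part is zero. Its quadratic part is then constant on that sphere, hence a multiple of $\|x\|^2$, and the claim follows. Consequently, $P$ has zeros $x^1,\ldots,x^q\in B(1)$ for which the vectors $\bar\phi(x^j)$ form a basis of $v^\perp$.

Allow repeated points for the moment, and let $Y_k$ consist of $0$, $\pm e_1$, and $k$ copies of each $x^j$. Since $P(e_1)\ne0$, its matrix $\bar M_k$ has full column rank. Let $A_k$ be the pseudoinverse of $\bar M_k^\top$. Then $Y_k$ is $\Lambda_k$–poised with
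$$
\Lambda_k=\max_{x\in B(1)}\|A_k\bar\phi(x)\|.
$$

Giving weight $1/k$ to each copy of $x^j$ solves (2) at $x=x^j$, so $\|A_k\bar\phi(x^j)\|\le k^{-1/2}$. Thus $\|A_k\Pi\|\to0$, where $\Pi$ is the orthogonal projector onto $v^\perp$. From $\bar\phi(x)=P(x)v/\|v\|^2+\Pi\bar\phi(x)$ and (1),
$$
\Lambda_k\le\frac{\|A_k\|}{\|v\|}+\sqrt{q_1}\,\|A_k\Pi\|.
$$
The vector $\bar M_kv$ lists the values of $P$ on $Y_k$, so its norm is at most $\sqrt3$. Since $v=A_k^\top\bar M_kv$, we have $\|A_k\|\ge\|v\|/\sqrt3$. Therefore $\limsup_k\Lambda_k/\|A_k\|\le1/\|v\|$, and $\|A_k\|>\theta\Lambda_k$ for large $k$.

Both sides of the last inequality are continuous in the sample points as long as the rank is full. It remains true when the copies are moved slightly within $B(1)$ to make all points distinct. ■

**Remark 2.2.** For $d=2$, the preprint [4] supplements its theorem with the estimate $\theta\le2\sqrt{q_1}$, numbered (16) there. Since $4q_1=2(n+1)(n+2)$, Theorem 2.2 improves this estimate for $n\ge5$, and Theorem 2.3 shows that it fails for $n\le4$. The cause is the lower bound $1/2$ in [4, Lemma 2.3], which the polynomial $x_1^2/2-1/4$ violates. Later accounts have $1/4$ in its place (see [6] and [9, Lemma 3.6]), which leads to $\theta=4\sqrt{q_1}$. That value is of order $n$, whereas the best constant is of order $\sqrt n$.

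## 3. Error bounds for regression models

Theorems 3.1 and 3.2 of [4] bound the errors of linear and quadratic regression models. They are obtained there through $\|\Sigma^{-1}\|$, so Remark 2.2 raises the question of whether their constants remain valid. They do, as a direct comparison with the Taylor polynomial shows. This method goes back to Ciarlet and Raviart [3] and Powell [8] for interpolation; see also [1] for weighted regression.

For $p\ge q$, dividing $x$ and all the $y^i$ by $\Delta$ only rescales the equations in (2). Thus $Y$ is Λ–poised in $B(\Delta)$ exactly when $Y/\Delta$ is Λ–poised in $B(1)$.

**Theorem 3.1.** *Let $d\in\{1,2\}$ and $p\ge q$, and let $Y\subset B(\Delta)$ be Λ–poised in $B(\Delta)$. Suppose that $f$ is $d$ times continuously differentiable on an open set containing $B(\Delta)$, and that its $d$-th derivative is Lipschitz continuous on $B(\Delta)$ with constant $\gamma$. Let $m$ be the least squares model of $f$ on $Y$ of degree at most $d$, and put $K=\sqrt{p_1}\Lambda$. Then, throughout $B(\Delta)$,*

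- *for $d=1$,*
$$
\|\nabla m-\nabla f\|\le\frac{K+2}{2}\,\gamma\Delta,\qquad|m-f|\le\frac{K+1}{2}\,\gamma\Delta^2;
$$
- *for $d=2$,*
$$
\|\nabla^2m-\nabla^2f\|\le\frac{2K+3}{3}\,\gamma\Delta,\qquad
\|\nabla m-\nabla f\|\le\frac{5K+3}{6}\,\gamma\Delta^2,\qquad
|m-f|\le\frac{K+1}{6}\,\gamma\Delta^3.
$$

**Proof:** Let $T$ be the Taylor polynomial of $f$ of degree $d$ at the origin. On $B(\Delta)$, Taylor's theorem gives
$$
\|\nabla^j(f-T)\|\le\frac{\gamma\,\Delta^{d+1-j}}{(d+1-j)!},\qquad j=0,\ldots,d. \tag{4}
$$
As in Theorem 2.1, $\bar M$ has full column rank, so regression reproduces $T$. Hence $R=m-T$ is the least squares model for the data $r_i=(f-T)(y^i)$, and its coefficient vector is $A^\top r$. For $x\in B(\Delta)$,
$$
|R(x)|=|r^\top A\bar\phi(x)|\le\|r\|\,\Lambda\le\varepsilon,\qquad\text{where}\quad\varepsilon=\frac{K\gamma\,\Delta^{d+1}}{(d+1)!}.
$$
Write $R(x)=c+g^\top x+\frac12x^\top Hx$ with $H$ symmetric, and $H=0$ if $d=1$. For every unit vector $w$,
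$$
2\Delta\,g^\top w=R(\Delta w)-R(-\Delta w),\qquad
\Delta^2\,w^\top Hw=R(\Delta w)-2R(0)+R(-\Delta w).
$$
Thus $\|g\|\le\varepsilon/\Delta$ and $\|H\|\le4\varepsilon/\Delta^2$. On $B(\Delta)$ we then have $\|\nabla R\|\le\varepsilon/\Delta$ if $d=1$, and $\|\nabla R\|\le5\varepsilon/\Delta$ if $d=2$. Since $m-f=R-(f-T)$, adding (4) gives all five estimates. ■

The first equation of (2) is $\sum_i\lambda_i=1$, so $K\ge1$. The bounds above therefore imply Theorems 3.1 and 3.2 of [4] with the constants stated there, and they remove the factor $\sqrt{q_1}$ from the quadratic case. The error bounds for underdetermined models in [4, Section 5.3] are separate results, which we do not revisit.
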